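\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\triangleq}
\newcommand{\wh}{\widehat}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\Tr}{Tr}

\title{Continuity of Quantum Generalized Entropy\\ and the Sample Complexity of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized entropy of a quantum state is the least expected loss in a decision problem whose losses are observables. We determine, up to logarithmic factors, how its continuity controls the number of copies of an unknown $d$-dimensional state needed to learn a good decision.
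Suppose the entropy is approximated by the mean of an observable on $m$ copies that has bounded differences, as the classical empirical entropy does. We show that $\widetilde O(d\sqrt m)$ copies then suffice to learn a nearly optimal action. This holds for every action space and every bounded loss, with a measurement that depends on neither, and it is tight for $m$ up to order $d^2$.
Without bounded differences, $\widetilde O(dm)$ copies suffice. We also prove a converse, and conclude that continuity at sample size $d^{\mu}$ and learning at sample size $d^{\nu}$ are compatible exactly when $\mu\le\nu\le1+\mu/2$.
The main tool is a decoupling theorem for weak collective measurements. It also shows that, in quantum Wasserstein distance, the finite de Finetti theorem for $m$ sites holds with $\widetilde O(d\sqrt m)$ sites in total, and that this order is necessary.
\end{abstract}

\tableofcontents

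\section{Introduction}
\subsection{Quantum generalized entropy}
Let $\rho$ be a state on $\C^d$, $d\ge2$. A decision problem consists of an action space $\sA$ and loss observables $0\le L_a\le I$, $a\in\sA$, which we take to form a compact set. Its \emph{generalized entropy} \cite{GD,Harremoes} is
\begin{align}
H(\rho)\deq\min_{a\in\sA}\Tr L_a\rho ,
\end{align}
and $a_\rho$ denotes a minimizer. The following problems are of this form.
\begin{itemize}[leftmargin=*]
\item If all $L_a$ are diagonal, $H$ is the classical generalized entropy on $d$ letters.
\item If $\rho$ describes a quantum feature with a classical label, and the actions are measurements that predict the label, $H$ is the least risk in the class of measurements.
\item If the actions are the rank-$r$ projectors $Q$ and $L_Q=I-Q$, then $1-H$ is the sum of the $r$ largest eigenvalues. This is principal component analysis (PCA).
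\item Given a compact convex set $\mathcal C$ of states, let the actions be the tests $0\le G\le I$, with $2L_G=(1+\max_{\sigma\in\mathcal C}\Tr G\sigma)I-G$. Then $1-2H(\rho)$ is the trace distance from $\rho$ to $\mathcal C$, and $a_\rho$ is a witness of that distance.
\end{itemize}
A learner measures $\rho^{\otimes n}$ and returns an action $\wh a$. We take measurements to have finitely many outcomes. The \emph{minimax excess risk} is
\begin{align}
R_n\deq\inf_{\text{learners}}\ \sup_\rho\ \big(\E[\Tr L_{\wh a}\rho]-H(\rho)\big).
\end{align}

\subsection{Continuity in the sample}
Xu \cite{Xu} proposed to analyze excess risk through the continuity of the generalized entropy. In the frequentist case his central quantity is $H(P)-H(\wh P_m)$, where $\wh P_m$ is the empirical distribution. He closes by asking whether continuity can play the same role for entropies of density matrices \cite[Section~6]{Xu}.

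A quantum sample has no empirical distribution. What carries over is that $H(\wh P_m)$ changes by at most $1/m$ when one observation is changed.

\begin{definition}
An observable $O$ on $(\C^d)^{\otimes m}$ is \emph{stable} if, for each $i$, there is an observable $O_i$ acting as the identity on copy $i$ with $\|O-O_i\|\le1/(2m)$. The \emph{continuity gap} of $H$ at sample size $m$ is
\begin{align}
\Delta_m\deq\inf_{O\ {\rm stable}}\ \sup_\rho\big|\Tr O\rho^{\otimes m}-H(\rho)\big| .
\end{align}
We write $\Delta_m^*$ for the same infimum taken over all $0\le O\le I$.
\end{definition}
Thus $\Delta_m^*$ is the least bias of an arbitrary $[0,1]$-valued estimator of $H$. To see why $\Delta_m$ measures continuity, put
\[
\cW(\omega,\omega')\deq\sup_{O\ {\rm stable}}\Tr O(\omega-\omega').
\]
This is the quantum Wasserstein distance of order $1$ divided by $m$ \cite[Proposition~9]{DMTL}. For a prior $\pi$ on states let $\pi_m\deq\E_\pi[\rho^{\otimes m}]$. By the minimax theorem, $2\Delta_m$ is the smallest constant for which
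\begin{align}\label{eq:cont}
\E_\pi H-\E_{\pi'}H\le\cW(\pi_m,\pi'_m)+2\Delta_m\qquad\text{for all priors }\pi,\pi'.
\end{align}

For diagonal losses, $\Delta_m$ is comparable to Xu's quantity. Let $g_m=\sup_P(H(P)-\E H(\wh P_m))$. Then $\Delta_m\le g_m$, because $H(\wh P_m)$ is stable. Conversely, $m$ draws from $\wh P_k$ reuse an observation at most $m^2/(2k)$ times on average, so \eqref{eq:cont} gives $g_k\le2\Delta_m+m/(2k)$.

\subsection{Applications to statistical learning theory}
Our main result, Theorem~\ref{th:minimax}, states that for every decision problem,
\begin{align}
R_n&\le2\Delta_m+\eps &&\text{if}\quad n\ge C\eps^{-2}\,d\sqrt{m\log(d/\eps)},\label{eq:A}\\
R_n&\le2\Delta_m^*+\eps &&\text{if}\quad n\ge C\eps^{-5/2}\,dm\sqrt{\log(d/\eps)}.\label{eq:B}
\end{align}
Here and below, $C$ is a sufficiently large absolute constant. The hypothesis concerns only the number $H(\rho)$, and nothing is assumed about the size or structure of $\sA$. In particular, if the optimal value of a problem can be estimated from a constant number of copies, a nearly optimal action can be found from $O(d\sqrt{\log d})$ copies. Tomography would use order $d^2$.

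At fixed accuracy, PCA shows that $d\sqrt m$ cannot be reduced (Theorem~\ref{th:pca}). In the other direction, a problem that is learnable from $n$ copies has a small gap at $m=O(n\log d)$ (Theorem~\ref{th:converse}). Together these results identify all possible pairs of growth exponents for continuity and learning (Corollary~\ref{co:region}).

The proof passes through the three paradigms of learning considered in \cite{Xu}. For any prior we construct a surrogate state, independent of the loss, whose optimal action has small Bayesian excess risk. The minimax theorem then gives the frequentist bound.

\subsection{Novelty}
The excess risk bound in \cite[Lemma~3]{Xu} applies to entropy bounds that are obtained by comparing the expected losses of individual actions. An approximation of the entropy alone does not provide such a comparison. Classically, learnability is known to imply convergence of the minimum empirical risk \cite{SSSS}, and Theorem~\ref{th:converse} is a quantum counterpart of that fact.

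The general quantum methods are tomography \cite{OW,HHJWY} and threshold search \cite{BO}, for which an optimal rule is given in \cite[Appendix~A]{COPW}. The first ignores the decision problem, and the second needs a short list of candidate actions. Gaps between estimating and learning are known for particular problems, notably PCA \cite{OW}. To our knowledge, no earlier result improves on tomography for all problems whose value is easy to estimate.

We use the idea that observations remove correlations because entropy can decrease only by a bounded amount. It appears in \cite{Montanari,RT}, and for weak Gaussian observations in \cite{Eldan}. Brand\~ao and Harrow \cite{BH} applied it to quantum states. Their bounds control correlations visible to local measurements, and converting them to the trace norm costs order $d^2$ copies even for $m=2$. Weak collective measurements have been used for estimation in \cite{SJRKD,AR,Sinha}. Our contribution is to apply the entropy argument to the same copies that are being weakly measured. Information about $m$ of them then arrives at a rate proportional to $n^2$, while we show that the disturbance produces entropy only at rate $\widetilde O(m)$.

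For the finite de Finetti theorem in trace distance, $n$ of order $md^2$ suffices by \cite{CKMR}, and the optimal order $md$ was recently obtained in \cite{JWX}. A Wasserstein version for $m=n$ appears in \cite[Appendix~B]{MUQP}. Theorem~\ref{th:deF} locates the Wasserstein threshold at $d\sqrt m$ for $m\le d^2$. Such theorems assert that an approximating mixture exists. In learning the input is already a mixture, so we need the stronger conclusion that an explicit measurement decouples it.

\section{Bounds on correlation after a weak measurement}\label{sec:dec}
Logarithms are natural. We write $S$ for the von Neumann entropy, $D$ for the relative entropy, and $\dtr(\sigma,\sigma')=\frac12\|\sigma-\sigma'\|_1$. The definitions give $|H(\sigma)-H(\sigma')|\le\dtr(\sigma,\sigma')$. They also give, for stable $O$,
\begin{align}\label{eq:local}
|\Tr OZ|\le\frac{\|Z\|_1}{2m}\qquad\text{whenever }\Tr_iZ=0\text{ for some }i.
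\end{align}
A state $\omega$ on $n$ copies is \emph{exchangeable} if it is invariant under permutations of the copies. Its marginal on $j$ copies is $\omega^{(j)}$.

\subsection{Bounds via the Kubo--Mori norm}
For $\sigma>0$ with eigenvalues $p_k$, and Hermitian $Z$ written in an eigenbasis of $\sigma$, define
\begin{align}\label{eq:KM}
\|Z\|_\sigma^2\deq\int_0^\infty\Tr\big[Z(\sigma+s)^{-1}Z(\sigma+s)^{-1}\big]\,{\rm d}s
=\sum_{k,l}|Z_{kl}|^2\,\frac{\log p_k-\log p_l}{p_k-p_l}.
\end{align}
The quotient is $1/p_k$ when $p_k=p_l$. This form is the negative Hessian of $S$: for traceless $Z$,
\begin{align}\label{eq:taylor}
S(\sigma+Z)=S(\sigma)-\Tr Z\log\sigma-\tfrac12\|Z\|_\sigma^2+O(\|Z\|^3).
\end{align}
The following properties are standard; see \cite{GR} for the last two.

\begin{lemma}\label{lm:KM}
Let $\sigma>0$ be a state.
\begin{enumerate}[label=(\roman*)]
\item $\|Z\|_1\le\|Z\|_\sigma$.
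\item If $\sigma\ge c\sigma'$ with $c>0$ and $\sigma'>0$, then $\|Z\|_\sigma^2\le\|Z\|_{\sigma'}^2/c$.
\item If $\sigma+Z$ is a state, then $D(\sigma+Z\|\sigma)\le\|Z\|_\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be the sign of $Z$. The logarithmic mean is at most the arithmetic mean, so Cauchy--Schwarz gives $\Tr GZ\le(\Tr\sigma G^2)^{1/2}\|Z\|_\sigma$. This proves (i). Part (ii) follows from the integral in \eqref{eq:KM}, since inversion reverses the operator order. Taylor's formula gives
$D(\sigma+Z\|\sigma)=\int_0^1(1-u)\|Z\|^2_{\sigma+uZ}\,{\rm d}u$. Since $\sigma+uZ\ge(1-u)\sigma$, part (iii) follows from (ii).
\end{proof}

Fix $\delta\in(0,1/4]$ and let $\cN(Z)=(1-\delta)Z+\delta(\Tr Z)I/d$. This channel is unital and self-adjoint, and it commutes with unitary conjugations. For exchangeable $\omega$ and $j<n$, put
\begin{align}
\tau^{(j)}\deq\cN^{\otimes j}(\omega^{(j)}),\qquad
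\Gamma_j\deq\tau^{(j+1)}-\tau^{(j)}\otimes\tau^{(1)},\qquad
\chi_j(\omega)\deq\|\Gamma_j\|^2_{\tau^{(j)}\otimes I/d}.
\end{align}
The quantity $\chi_j$ measures the correlation between $j$ copies and one further copy.

\begin{lemma}\label{lm:product}
With $\beta=\tau^{(1)}$,
\[
\cW(\tau^{(m)},\beta^{\otimes m})\le\tfrac12\sqrt{\chi_m},\qquad
\dtr(\tau^{(m)},\beta^{\otimes m})\le\sqrt{m\chi_m/(2\delta)}.
\]
\end{lemma}
\begin{proof}
Write $\tau^{(m)}-\beta^{\otimes m}=\sum_{j=1}^{m-1}\Gamma_j\otimes\beta^{\otimes(m-j-1)}$. Each $\Gamma_j$ is a partial trace of $\Gamma_m$, and $\Tr_{j+1}\Gamma_j=0$. The first bound follows from \eqref{eq:local} and Lemma~\ref{lm:KM}(i).

The chain rule and data processing give
\[
D(\tau^{(m)}\|\beta^{\otimes m})\le mD(\tau^{(m+1)}\|\tau^{(m)}\otimes\beta)\le m\chi_m/\delta ,
\]
where the last step uses Lemma~\ref{lm:KM}(ii)--(iii) and $\beta\ge\delta I/d$. Pinsker's inequality gives the second bound.
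\end{proof}

\subsection{The measurement and its disturbance}
Let $F$ be the swap operator. Choose a finitely supported random Hermitian matrix $B$ with
\begin{align}\label{eq:B2}
B^2=I,\qquad\E[B\otimes B]=\frac{I+F}{d+1}.
\end{align}
A Haar-random conjugate of a diagonal matrix of independent uniform signs satisfies \eqref{eq:B2}, and Carath\'eodory's theorem reduces its law to a finite support.

Fix a strength $\eta\in(0,1)$ and a large integer $T$, and put $\theta=\sqrt{\eta/T}$. A \emph{round} draws a fresh $B$ and applies the measurement with Kraus operators
\begin{align}
K_\pm=\frac{\cos\theta X\pm\sin\theta X}{\sqrt2},\qquad X=\sum_{i=1}^nB_i ,
\end{align}
where $B_i$ acts on copy $i$. The full measurement draws $t$ uniformly from $\{0,\ldots,T-1\}$ and performs $t$ rounds on the same $n$ copies. Its record $Y$ consists of $t$, the matrices $B^1,\ldots,B^t$ and the outcomes. We write $\omega_Y$ for the state given $Y$. It is exchangeable if the input $\omega$ is.

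Let $z_1,z_2,\ldots$ be independent uniform signs, and let $U=e^{{\rm i}\theta z_tB^t}\cdots e^{{\rm i}\theta z_1B^1}$. Since
\begin{align}\label{eq:avg}
\sum_\pm K_\pm\omega K_\pm=\tfrac12\sum_{z=\pm1}e^{{\rm i}\theta zX}\omega e^{-{\rm i}\theta zX},
\end{align}
we have
\begin{align}\label{eq:twirl}
\E[\omega_Y]=\E\big[U^{\otimes n}\omega(U^\dagger)^{\otimes n}\big].
\end{align}
The joint state may change greatly. The next lemma shows that each copy changes little, and that a measured copy can stand in for a fresh one.

\begin{lemma}\label{lm:gentle}
\begin{enumerate}[label=(\roman*)]
\item If $U$ acts on one copy within a fixed joint state $\sigma$, then $\E\,\dtr(\sigma,U\sigma U^\dagger)\le\sqrt\eta$.
\item Suppose $\rho\sim\pi$ and $\rho^{\otimes n}$ is measured, so that $\omega=\pi_n$. Every rule $Y\mapsto\wh a$ satisfies
\[
\big|\E\Tr L_{\wh a}\rho-\E\Tr L_{\wh a}\omega_Y^{(1)}\big|\le2\sqrt\eta .
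\]
\end{enumerate}
\end{lemma}
\begin{proof}
Averaging over the signs gives $\E_zU=(\cos\theta)^tI$. Also $1-(\cos\theta)^{2T}\le T\theta^2=\eta$. If $\psi$ purifies $\sigma$, the distance in (i) is at most $(1-|\langle\psi|U|\psi\rangle|^2)^{1/2}$. Jensen's inequality proves (i).

For (ii), implement each round with an ancilla qubit. Prepare it in $|+\rangle$, apply $e^{{\rm i}\theta X\otimes\sigma_z}$, and measure $\sigma_y$ on it. The resulting Kraus operators are $K_\pm$ up to phases. The ancilla measurements can all be postponed to the end.

Add a copy of $\rho$, numbered $0$. Let $\Omega$ be the state of the copies, the ancillas and $(t,B^1,\ldots,B^t)$ just before the ancillas are measured. Let $\Omega'$ be the corresponding state when copy $0$ is included in $X$. Given $\rho,t,B^1,\ldots,B^t$ and a purification $\psi$ of $\rho^{\otimes(n+1)}$, the two states have purifications
\[
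2^{-t/2}\sum_z|z\rangle\otimes(I\otimes U^{\otimes n})|\psi\rangle,
\qquad
2^{-t/2}\sum_z|z\rangle\otimes U^{\otimes(n+1)}|\psi\rangle .
\]
Their inner product is $(\cos\theta)^t$. Hence $\dtr(\Omega,\Omega')\le\sqrt\eta$.

Let $0\le M_i\le I$ be the observable that reads $Y$ and evaluates $L_{\wh a}$ on copy $i$. The two expectations in (ii) are $\Tr M_0\Omega$ and $\Tr M_1\Omega$. By symmetry $\Tr M_0\Omega'=\Tr M_1\Omega'$, and (ii) follows.
\end{proof}

\subsection{General result}
Put $\Lambda\deq\log(2d^4/\delta)$.

\begin{theorem}\label{th:dec}
Let $1\le m\le d^2$ and $n\ge2m\sqrt\Lambda$. If $T$ is large enough in terms of $d,m,n,\eta,\delta$, then every exchangeable input satisfies
\begin{align}
\E\,\chi_m(\omega_Y)\le\frac{800\,md^2\Lambda}{\eta\,n^2}.
\end{align}
\end{theorem}

The entropy produced by the disturbance is controlled by the following lemma, proved in Appendix~\ref{app}.

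\begin{lemma}\label{lm:back}
Let $\sigma$ be a state on $j\le d^2$ copies and $\tau=\cN^{\otimes j}(\sigma)$. Let $\tX=\sum_{i\le j}(B_i-bI)$, where $B$ is Hermitian, $B^2=I$ and $b\in[-1,1]$. For every complex $c$ with $|c|=1$,
\[
\big\|\cN^{\otimes j}(c\tX\sigma+\bar c\,\sigma\tX)\big\|_\tau^2\le8\Lambda\Tr\sigma\tX^2+2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
Fix $j\in\{1,m\}$. We follow the potential $\Phi(\omega)=S(\tau^{(j)})$, which lies in $[0,j\log d]$. Write $\sigma=\omega^{(j)}$ and $\tau=\tau^{(j)}$.

\smallskip\noindent\emph{One round.}
Fix an exchangeable $\omega$ and a matrix $B$, and put $b=\Tr B\omega^{(1)}$. The two outcomes have probabilities $q_\pm=\frac12+O(\theta)$. Expanding $K_\pm$ and using \eqref{eq:avg}, the resulting states satisfy
\begin{align}\label{eq:step}
\omega_\pm=\omega\pm\theta\{X-nbI,\omega\}+O(\theta^2),\qquad
\sum_\pm q_\pm\omega_\pm=\omega-\frac{\theta^2}2[X,[X,\omega]]+O(\theta^4).
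\end{align}
Define $\tX$ as in Lemma~\ref{lm:back}, and set
\[
Z_1=\cN^{\otimes j}({\rm i}[\tX,\sigma])={\rm i}[\tX,\tau],\qquad
Z_2=\cN^{\otimes j}(\{\tX,\sigma\}),\qquad
G_B=\frac{\Tr_{j+1}[(I\otimes B)\Gamma_j]}{1-\delta}.
\]
Now trace out the last $n-j$ copies in \eqref{eq:step} and apply $\cN^{\otimes j}$. The double commutator becomes $[\tX,[\tX,\tau]]$. In the anticommutator, the first $j$ copies contribute $Z_2$. Each other copy contributes
\[
2\,\cN^{\otimes j}\Big(\Tr_{j+1}\big[(I\otimes B)(\omega^{(j+1)}-\sigma\otimes\omega^{(1)})\big]\Big)=2G_B ,
\]
because $\cN(B)-(1-\delta)B$ is a multiple of $I$. In an eigenbasis of $\tau$,
\[
\Tr\big([\tX,[\tX,\tau]]\log\tau\big)=\sum_{k,l}|\tX_{kl}|^2(p_k-p_l)(\log p_k-\log p_l)=\|Z_1\|_\tau^2 .
\]
Therefore \eqref{eq:taylor} gives
\begin{align}
\sum_\pm q_\pm\Phi(\omega_\pm)-\Phi(\omega)
&=\frac{\theta^2}2\Big(\|Z_1\|_\tau^2-\|Z_2+2(n-j)G_B\|_\tau^2\Big)+O(\theta^3)\nonumber\\
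&\le\theta^2\Big(8\Lambda\Tr\sigma\tX^2+2-(n-j)^2\|G_B\|_\tau^2\Big)+O(\theta^3).\label{eq:drift}
\end{align}
The second line uses $\|x+y\|^2\ge\frac12\|y\|^2-\|x\|^2$, and Lemma~\ref{lm:back} for $Z_1$ and $Z_2$. The remainders are uniform in $\omega$ and $B$, since $\|X\|\le n$ and $\tau\ge(\delta/d)^jI$.

\smallskip\noindent\emph{Averaging over $B$.}
As $\Tr_{j+1}\Gamma_j=0$, we can write $\Gamma_j=\sum_\alpha A_\alpha\otimes E_\alpha$, where the $E_\alpha$ form an orthonormal basis of the traceless Hermitian matrices. By \eqref{eq:KM}, $\chi_j=d\sum_\alpha\|A_\alpha\|_\tau^2$. By \eqref{eq:B2}, the variables $\Tr BE_\alpha$ are orthogonal, each with second moment $1/(d+1)$. Hence
\begin{align}\label{eq:gain}
\E_B\|G_B\|_\tau^2\ge\frac{\chi_j}{d(d+1)}.
\end{align}
Next, $\omega^{(2)}-\omega^{(1)}\otimes\omega^{(1)}=(1-\delta)^{-2}\Gamma_1$, since both partial traces of the left side vanish. Expanding $\tX^2$ and using \eqref{eq:B2} and Lemma~\ref{lm:KM}(i),
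\begin{align}\label{eq:var}
\E_B\Tr\sigma\tX^2\le j+\frac{j(j-1)\Tr F\Gamma_1}{(d+1)(1-\delta)^2}\le j+\frac{2j(j-1)}d\sqrt{\chi_1}.
\end{align}

\smallskip\noindent\emph{Summing over rounds.}
Insert \eqref{eq:gain} and \eqref{eq:var} in \eqref{eq:drift}, take expectations, and sum over $T$ rounds. The potential falls by at most $j\log d$. The total remainder is $O(T\theta^3)=O(T^{-1/2})$, which is at most $1$ for large $T$. Since $t$ is uniform, $T\theta^2=\eta$ and $n-j\ge n/2$, we obtain
\begin{align}\label{eq:sum}
\frac{\eta n^2}{8d^2}\,\E\chi_j(\omega_Y)\le12j\Lambda+\frac{16\eta\Lambda\,j(j-1)}d\sqrt{\E\chi_1(\omega_Y)}.
\end{align}
For $j=1$ this reads $\E\chi_1(\omega_Y)\le96d^2\Lambda/(\eta n^2)$. For $j=m$, the last term of \eqref{eq:sum} is then at most $160m^2\Lambda^{3/2}/n\le80m\Lambda$. The claim follows.
\end{proof}

From now on, let $\tau_Y^{(j)}=\cN^{\otimes j}(\omega_Y^{(j)})$, and define the \emph{surrogate state} $\wh\rho_Y\deq\tau_Y^{(1)}$.

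\begin{corollary}\label{co:dec}
Let $m\le d^2$ and $\eps\in(0,1)$. Take $\delta=\sqrt\eta=\eps/6$ and $T$ large.
If $n$ satisfies the condition in \eqref{eq:A}, then $\E\,\cW(\tau_Y^{(m)},\wh\rho_Y^{\otimes m})\le\eps/6$.
If $n$ satisfies the condition in \eqref{eq:B}, then $\E\,\dtr(\tau_Y^{(m)},\wh\rho_Y^{\otimes m})\le\eps/6$.
\end{corollary}
\begin{proof}
We have $\Lambda=O(\log(d/\eps))$ and $m\le d\sqrt m$, so Theorem~\ref{th:dec} applies in both cases. By Lemma~\ref{lm:product} and Jensen's inequality, the two expected distances are $O(d\sqrt{m\Lambda}/(\eps n))$ and $O(dm\sqrt\Lambda/(\eps^{3/2}n))$.
\end{proof}

\subsection{An information-theoretic application: a sharp de Finetti theorem}
For the lower bounds we use the Schur--Weyl projectors $\Pi_\lambda$ on $(\C^d)^{\otimes m}$. They are indexed by the Young diagrams $\lambda$ with $m$ boxes and at most $d$ rows. When they are measured on $\rho^{\otimes m}$, the outcome has the law of the Robinson--Schensted--Knuth shape of an i.i.d.\ word drawn from the spectrum of $\rho$ \cite[Section~2]{OW}.

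\begin{lemma}\label{lm:young}
For any fixed set $\mathsf J$ of box positions, $O_{\mathsf J}\deq\frac1m\sum_\lambda|\lambda\cap\mathsf J|\,\Pi_\lambda$ is stable.
\end{lemma}
\begin{proof}
Let $\Pi'_{\lambda'}$ be the projectors for the copies other than $i$, and put $O'=\frac1m\sum_{\lambda'}|\lambda'\cap\mathsf J|\,\Pi'_{\lambda'}$. The two families of projectors commute. By the branching rule, $\Pi_\lambda\Pi'_{\lambda'}=0$ unless $\lambda$ is $\lambda'$ with one box added. Thus $0\le O_{\mathsf J}-O'\le I/m$, and we may take $O_i=O'+I/(2m)$.
\end{proof}

\begin{theorem}\label{th:deF}
Let $m\le d^2$, $\eps\in(0,1)$ and $n\ge C\eps^{-2}d\sqrt{m\log(d/\eps)}$. For every exchangeable state $\omega$ on $n$ copies there is a prior $\pi$ with $\cW(\omega^{(m)},\pi_m)\le\eps$.

Conversely, if $m\le n\le d\lfloor\sqrt m/10\rfloor$, some exchangeable $\omega$ has $\cW(\omega^{(m)},\pi_m)\ge1/2$ for every $\pi$.
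\end{theorem}
\begin{proof}
Let $\pi$ be the law of $\wh\rho_Y$. By \eqref{eq:twirl}, $\E\tau_Y^{(m)}$ is obtained from $\omega^{(m)}$ by applying $U$ and then $\cN$ to each copy, and averaging. Apply these maps one copy at a time. By \eqref{eq:local} and Lemma~\ref{lm:gentle}(i),
$\cW(\omega^{(m)},\E\tau_Y^{(m)})\le\sqrt\eta+\delta$.
Corollary~\ref{co:dec} and the convexity of $\cW$ prove the first claim.

For the converse we use diagrams with few columns, as in \cite{CKMR}. Let $k=\lfloor\sqrt m/10\rfloor$. Choose a diagram with $n$ boxes, at most $d$ rows and at most $k$ columns, and let $\omega$ be its normalized projector. Let $\mathsf J$ consist of the first $k$ columns. The branching rule gives $\Tr O_{\mathsf J}\omega^{(m)}=1$.

Under $\rho^{\otimes m}$, the length of the first column is that of the longest strictly decreasing subsequence of an i.i.d.\ word. It is at least $s$ with probability at most $\binom ms/s!\le(e^2m/s^2)^s$, which is at most $2^{-s}$ for $s\ge4\sqrt m$. Its mean is thus at most $5\sqrt m$. Hence $\Tr O_{\mathsf J}\rho^{\otimes m}\le5k/\sqrt m\le1/2$ for every $\rho$, and Lemma~\ref{lm:young} finishes the proof.
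\end{proof}

\section{Application to Bayesian learning}
Let $\rho$ have a known prior $\pi$. The learner measures $\rho^{\otimes n}$ with the parameters of Corollary~\ref{co:dec}, computes $\wh\rho_Y$ for the input $\omega=\pi_n$, and returns $\wh a=a_{\wh\rho_Y}$. Only the last step involves the decision problem.

\begin{theorem}\label{th:bayes}
Let $m\le d^2$ and $\eps\in(0,1)$. If $n$ satisfies the condition in \eqref{eq:A}, then for every prior and every decision problem,
\begin{align}
\E\big[\Tr L_{\wh a}\rho-H(\rho)\big]\le2\Delta_m+\eps .
\end{align}
If $n$ satisfies the condition in \eqref{eq:B}, the same holds with $\Delta_m^*$ in place of $\Delta_m$.
\end{theorem}
\begin{proof}
Take $O$ stable in the first case, and $0\le O\le I$ in the second. Let $\gamma=\sup_\sigma|\Tr O\sigma^{\otimes m}-H(\sigma)|$.

Lemma~\ref{lm:gentle}(ii) and $\dtr(\omega_Y^{(1)},\wh\rho_Y)\le\delta$ give
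\begin{align}
\E\Tr L_{\wh a}\rho\le\E H(\wh\rho_Y)+\delta+2\sqrt\eta .
\end{align}
By the definition of $\gamma$ and Corollary~\ref{co:dec},
\begin{align}
\E H(\wh\rho_Y)\le\E\Tr O\wh\rho_Y^{\otimes m}+\gamma\le\Tr\big(O\,\E\tau_Y^{(m)}\big)+\gamma+\eps/6 .
\end{align}
By \eqref{eq:twirl}, $\E\tau_Y^{(m)}=\E[\cN(U\rho U^\dagger)^{\otimes m}]$ with $U$ independent of $\rho$. Lemma~\ref{lm:gentle}(i) then gives
\begin{align}
\Tr\big(O\,\E\tau_Y^{(m)}\big)\le\E H\big(\cN(U\rho U^\dagger)\big)+\gamma\le\E H(\rho)+\gamma+\delta+\sqrt\eta .
\end{align}
The three inequalities bound the excess risk by $2\gamma+2\delta+3\sqrt\eta+\eps/6=2\gamma+\eps$. The learner does not depend on $O$, so we may take the infimum over $O$.
\end{proof}

\noindent{\bf Remark.} The observable $O$ is never measured. Its existence is enough, and one record $Y$ serves all decision problems.

\section{Application to frequentist learning}
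\subsection{Minimax excess risk}
\begin{theorem}\label{th:minimax}
There is an absolute constant $C$ such that \eqref{eq:A} and \eqref{eq:B} hold for all $d\ge2$, $m\ge1$, $\eps\in(0,1)$ and all decision problems. They are achieved by classical processing of a measurement that depends only on $d,m,n,\eps$.
\end{theorem}
\begin{proof}
Suppose $m\le d^2$, and fix the measurement of Theorem~\ref{th:bayes}. A randomized rule assigns to each of the finitely many records an element of the convex hull of $\{L_a\}$. These rules form a compact convex set. The expected excess risk is continuous and affine in the rule, and affine in the prior. By Theorem~\ref{th:bayes}, each prior admits a rule that meets the claimed bound. By the minimax theorem \cite{Sion}, one rule meets it for all priors, and hence for all states.

If $m>d^2$, either condition gives $n\ge144d^2/\eps^2$. Tomography returns a state $\widetilde\rho$ with $\E\|\widetilde\rho-\rho\|_1\le6d/\sqrt n\le\eps/2$ \cite[Theorem~1.5]{OW}. Round $\widetilde\rho$ to a finite $\eps/2$-net in trace norm and act optimally for the result. The excess risk is at most $\eps$.
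\end{proof}

\subsection{Example: principal component analysis}
\begin{theorem}\label{th:pca}
For rank-$r$ PCA in dimension $d$,
\begin{align}\label{eq:pca}
\max\{\Delta_m,\Delta_m^*\}\le\frac{5r}{\sqrt m},\qquad R_n\ge\frac{r(d-r)}{dr+n}.
\end{align}
Consequently, if $\eps\in(0,1)$ and $25/\eps^2\le m\le d^2$, there is a problem with $\Delta_m\le\eps$ and $R_n\ge1/4$ for all $n\le\eps d\sqrt m/10$.
\end{theorem}
\begin{proof}
Let $\alpha_1\ge\alpha_2\ge\cdots$ be the spectrum of $\rho$. O'Donnell and Wright \cite[Theorem~1.7]{OW} show that the measured diagram satisfies
\[
\E\sum_{i\le r}|\lambda_i/m-\alpha_i|\le(3.84r+1)/\sqrt m .
\]
Take $O=I-O_{\mathsf J}$, where $\mathsf J$ consists of the first $r$ rows. Then $0\le O\le I$, and $O$ is stable by Lemma~\ref{lm:young}. This proves the first bound.

The second is a standard symmetric subspace calculation; see \cite{Harrow}. Let $\psi$ be a Haar-random pure state on $\C^d\otimes\C^r$, and let $\rho$ be its first marginal, so that $H(\rho)=0$. Giving the learner $\psi^{\otimes n}$ can only help. Let $P_n$ project onto the symmetric subspace. Then
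\[
\E\psi^{\otimes n}=\frac{P_n}{\Tr P_n},\qquad
P_{n+1}=\frac{I+\sum_{i\le n}F_{i,n+1}}{n+1}(P_n\otimes I),\qquad
\frac{\Tr P_{n+1}}{\Tr P_n}=\frac{dr+n}{n+1}.
\]
Consider a measurement element $M\ne0$, which we may assume is supported on the symmetric subspace. By these identities, the posterior mean of $\psi$ given that outcome is $(I+n\xi)/(dr+n)$, where $\xi$ is the one-copy marginal of $M/\Tr M$. For a rank-$r$ projector $Q$, the posterior mean of $\Tr Q\rho$ is therefore at most $(r^2+n)/(dr+n)$. This proves \eqref{eq:pca}.

For the last claim, take $r=\lfloor\eps\sqrt m/5\rfloor$. Then $r\le d/2$ and $n\le dr$.
\end{proof}

\subsection{Learnability and entropy continuity}
We now show that learnability forces continuity.

\begin{theorem}\label{th:converse}
For every decision problem and all $m,n\ge1$,
\begin{align}
\Delta_{n+1}^*\le R_n,\qquad\Delta_m\le\max\Big\{R_n,\sqrt{(n+2)(\log d)/m}\Big\}.
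\end{align}
\end{theorem}
\begin{proof}
Let $\{M_a\}$ be a learner with worst-case excess risk $R$. The mean of $\sum_aM_a\otimes L_a$ in $\rho^{\otimes(n+1)}$ lies in $[H(\rho),H(\rho)+R]$. Letting $R\downarrow R_n$ proves the first bound.

The pair $(\sum_aM_a,\sum_aM_a\otimes L_a)$ lies in a real space of dimension at most $d^{2n+3}$. By Carath\'eodory's theorem for cones, we can reweight the $M_a$, preserving this pair, so that only $N\le d^{2n+3}$ actions remain. The best of these has expected loss at most $H(\rho)+R$ for each $\rho$. Summing over the remaining actions, define for $s>0$
\[
O=-\frac1s\log\sum_ae^{-s\bar L_a},\qquad\bar L_a=\frac1m\sum_{i=1}^m(L_a)_i .
\]
Let $O'$ be the same expression with the term for copy $i$ deleted from each $\bar L_a$. That term commutes with the others and lies between $0$ and $I/m$. Operator monotonicity of the logarithm gives $O'\le O\le O'+I/m$, so $O$ is stable. It also gives $O\le\bar L_a$ for each remaining $a$, so $\Tr O\rho^{\otimes m}\le H(\rho)+R$.

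In the other direction, Jensen's inequality and Hoeffding's lemma give
\[
\Tr O\rho^{\otimes m}\ge-\frac1s\log\sum_a\Tr\rho^{\otimes m}e^{-s\bar L_a}\ge H(\rho)-\frac{(2n+3)\log d}s-\frac s{8m}.
\]
Optimize over $s$ and let $R\downarrow R_n$.
\end{proof}

Let $m(\eps)$ and $n(\eps)$ be the least positive integers with $\Delta_m\le\eps$ and $R_n\le\eps$, respectively. A sequence of problems indexed by $d$ has \emph{exponents} $(\mu,\nu)$ if $m(\eps)=d^{\mu+o(1)}$ and $n(\eps)=d^{\nu+o(1)}$ for every sufficiently small fixed $\eps$.

\begin{corollary}\label{co:region}
A pair $(\mu,\nu)$ is the pair of exponents of some sequence of problems if and only if
\begin{align}\label{eq:region}
0\le\mu\le\nu\le1+\mu/2 .
\end{align}
\end{corollary}
\begin{proof}
Necessity follows from Theorems~\ref{th:minimax} and \ref{th:converse}. Given \eqref{eq:region}, put
\[
r=\lceil d^{\mu/2}/4\rceil,\qquad d'=\max\{2r,\lfloor d^{\nu-\mu/2}\rfloor\}.
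\]
For large $d$ we have $d'\le d$, $r^2=\Theta(d^\mu)$ and $d'r=\Theta(d^\nu)$. Consider rank-$r$ PCA in dimension $d'$, and fix $\eps<1/12$. Theorem~\ref{th:pca} gives $m(\eps)\le m(\eps/3)=O(r^2)$ and $n(\eps)\ge n(3\eps)>d'r$. Theorem~\ref{th:minimax} in dimension $d'$ then gives $n(\eps)=O(d'r\sqrt{\log d})$ and $m(\eps)=\Omega(r^2/\log d)$.

To place this problem in dimension $d$, choose a channel $\mathcal E$ from $\C^d$ to a subspace $\C^{d'}$ that fixes the states on that subspace, and use the losses $\mathcal E^\dagger(L_a)$. Learners and stable observables transfer in both directions, through $\mathcal E$ and through the inclusion. Hence $R_n$ and $\Delta_m$ are unchanged.
\end{proof}

\noindent{\bf Remark.} Problems with diagonal losses lie on the edge $\nu=\mu$, by the argument of \cite{Montanari,RT}. Under any prior, the conditional Shannon entropy of $Z_{t+1}$ given $Z_1,\ldots,Z_t$ decreases in $t$ and lies in $[0,\log d]$. So for some $t<n$, given the first $t$ observations, the mutual information between $m$ further observations and one more is at most $m(\log d)/n$. Telescoping as in Lemma~\ref{lm:product} and using \eqref{eq:cont} gives $R_n\le2\Delta_m+\sqrt{m(\log d)/(2n)}$. The rest of the triangle \eqref{eq:region} thus requires losses that do not commute.

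\section{Possible improvements and extensions}
Three questions remain open.
\begin{itemize}[leftmargin=*]
\item Estimators that are not stable. For these, the worst-case cost of learning lies between $d\sqrt m$ and $dm$, up to logarithms. The bounds agree when $m$ is polylogarithmic in $d$, but we do not know the right power of $m$ in general. The value $1/2$ would extend the nearly quadratic lower bounds known for spectral functionals (see \cite{Wang}) to every generalized entropy whose optimal action is as costly to learn as the state.
\item Logarithms and accuracy. We do not know whether $\sqrt{\log d}$ is needed in \eqref{eq:A}, and we make no claim that the powers of $\eps$ are optimal.
\item Computation. Our bounds count copies only. We have not optimized the number of rounds, and computing the surrogate state or the minimax rule may be expensive.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lm:back}}\label{app}
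Let $Z=\cN^{\otimes j}(c\tX\sigma+\bar c\,\sigma\tX)$, $V=\Tr\sigma\tX^2$ and $\kappa=2d^4/\delta=e^\Lambda$. Work in an eigenbasis of $\tau$, with eigenvalues $p_k$. We bound
\[
s_1=\sum_{k,l}\frac{|Z_{kl}|^2}{p_k+p_l},\qquad s_2=\sum_{k,l}\frac{|Z_{kl}|^2}{\sqrt{p_kp_l}},
\]
and then interpolate between them.

Let $G_{kl}=Z_{kl}/(p_k+p_l)$ and $G'=\cN^{\otimes j}(G)$. Then $\Tr GZ=s_1$ and $\Tr\tau G^2=s_1/2$. By Cauchy--Schwarz and the Kadison--Schwarz inequality $G'^2\le\cN^{\otimes j}(G^2)$,
\[
s_1=2\,{\rm Re}\big(c\Tr G'\tX\sigma\big)\le2\sqrt{V\Tr\sigma G'^2}\le2\sqrt{Vs_1/2}.
\]
Hence $s_1\le2V$.

Positivity of $(cB_i\mp I)\sigma(cB_i\mp I)^\dagger$ gives $\pm(cB_i\sigma+\bar c\,\sigma B_i)\le B_i\sigma B_i+\sigma$. Sum over $i$, add the terms involving $b$, and apply $\cN^{\otimes j}$. Since $B_i$ is unitary,
\[
\pm Z\le\sum_{i\le j}B_i\tau B_i+3j\tau .
\]
Every $M\ge0$ satisfies $M\le d\,I_i\otimes\Tr_iM$, as one sees by averaging over the $d^2$ Weyl unitaries on copy $i$. The definition of $\cN$ gives $\tau\ge(\delta/d)I_i\otimes\Tr_i\tau$. Thus $B_i\tau B_i\le(d^2/\delta)\tau$, and
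\[
\pm Z\le j(d^2/\delta+3)\tau\le\kappa\tau .
\]
The matrix $A=\tau^{-1/2}Z\tau^{-1/2}$ therefore has norm at most $\kappa$, and
\[
s_2=\sum_{k,l}|A_{kl}|^2\sqrt{p_kp_l}\le\Tr\tau A^2\le\kappa^2 .
\]

Finally, for $p,q>0$ put $x=|\log(p/q)|$ and $u=(p+q)/\sqrt{pq}\ge e^{x/2}$. Then
\[
(p+q)\frac{\log p-\log q}{p-q}=x\coth\frac x2\le2+x\le2+2\log u\le4\log\kappa+\frac{2u}{\kappa^2},
\]
where the last step uses $\log(u/\kappa^2)\le u/\kappa^2-1$. Substituting in \eqref{eq:KM},
\[
\|Z\|_\tau^2\le4\Lambda s_1+2s_2/\kappa^2\le8\Lambda V+2 .
\]
This proves the lemma.\qed

\end{document}
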